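\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Gc}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ts}{\theta^\star}
\newcommand{\xs}{x^\star}
\newcommand{\Ps}{P^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\title{INSTANCE-OPTIMAL JOINT SCREENING FOR LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A joint screening test discards a whole region of atoms at once. It needs a safe sphere, however, and the usual ways of finding one visit every atom. We remove this bottleneck. Given any hierarchy of regions, our procedure solves the LASSO after examining at most twice as many regions as an oracle that is told the dual solution and only has to screen, with enlarged regions. For continuous dictionaries with bounded first or second derivatives, the procedure is \emph{instance optimal}. It evaluates no more atoms than any safe method tailored to the instance, up to a factor depending only on the dimension of the parameter, and it needs no non-degeneracy assumption. A first-order variant has the complexity of accelerated gradient methods, with the number of atoms replaced by the oracle's number of tests.
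\end{abstract}

\noindent\textbf{Keywords:} LASSO, joint screening, safe regions, continuous dictionaries, instance optimality.

\section{Introduction}

A common way to decompose a vector $y\in\R^m\setminus\{0\}$ sparsely in a dictionary $\Ac\subset\R^m$ is to solve the nonnegative LASSO problem\footnote{The signed problem corresponds to the dictionary $\Ac\cup-\Ac$.}
\begin{equation}\label{eq:primal}
\Ps=\min_{x\ge0}P(x),\qquad P(x)=\tfrac12\Big\|y-\sum_a x_a a\Big\|^2+\lambda\sum_a x_a .
\end{equation}
Here $\Ac$ is compact, possibly infinite, and $x$ has finite support. After rescaling $y$ and $x$, we take $\lambda=1$.

Safe screening \cite{EVR,FGS} reduces \eqref{eq:primal} by proving that some atoms are not used. Herzet and Dr\'emeau \cite{HD} introduced \emph{joint} tests, which treat all the atoms of a region together, with very large and continuous dictionaries in mind. These tests take as input a small sphere known to contain the dual solution. Finding such a sphere at low cost was left open in \cite{HD}. The difficulty is circular: few tests suffice once the dual solution is located, but locating it seems to require the whole dictionary.

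In this paper, we show that locating the dual solution costs little more than screening with it. Theorem~\ref{th:oracle} proves this for the number of regions examined, with a factor that is optimal up to rounding. Theorem~\ref{th:instance} deduces, instance by instance, how many atoms of a continuous dictionary must be evaluated to solve \eqref{eq:primal} safely. Theorem~\ref{th:fast} bounds the total number of inner products.

\section{Some Duality Facts}

The dual of \eqref{eq:primal} maximizes
\[
D(\theta)=\tfrac12\|y\|^2-\tfrac12\|y-\theta\|^2
\]
over the \emph{feasible} points, those with $\ip{a}{\theta}\le1$ for all $a\in\Ac$. It has a unique solution $\ts\neq0$, and $D(\ts)=\Ps$. Any primal solution $\xs$ satisfies
\begin{equation}\label{eq:kkt}
y=\ts+\sum_a\xs_a a,\qquad \ip{a}{\ts}=1\ \text{ whenever }\xs_a>0 .
\end{equation}
Expanding the squares gives, for all $x\geq 0$ and all $\theta\in\R^m$,
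\begin{equation}\label{eq:gap}
P(x)-D(\theta)=\tfrac12\Big\|y-\sum_a x_a a-\theta\Big\|^2+\sum_a x_a\big(1-\ip{a}{\theta}\big).
\end{equation}
In particular,
\begin{equation}\label{eq:gapstar}
\Ps-D(\theta)=\tfrac12\|\theta-\ts\|^2+\sum_a\xs_a\big(1-\ip{a}{\theta}\big).
\end{equation}
We call $(x,\theta)$ an \emph{$\eps$-pair} if $\theta$ is feasible and $P(x)-D(\theta)\le\eps$. By \eqref{eq:gapstar}, the ball of center $\theta$ and radius $\sqrt{2\eps}$ then contains $\ts$. This is the GAP safe sphere of \cite{FGS}.

\section{Existing Methodologies}

If $\ts$ is known to lie in a region $\mathcal R$, the joint test of \cite{HD} discards all the atoms of a region $\Gc$ when
\begin{equation}\label{eq:test}
\max_{g\in\Gc}\ \max_{\theta\in\mathcal R}\ \ip{g}{\theta}<1 .
\end{equation}
When $\mathcal R$ is a sphere and $\Gc$ a sphere or a dome, this takes one inner product. Such tests are developed further in \cite{HDD}, and structured approximations of the dictionary serve a similar purpose in \cite{DG}.

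For continuous dictionaries, the closest result is due to Flinth, de Gournay and Weiss \cite{FGW}; see also \cite{CT}. They refine dyadic cells using upper bounds on the correlations. If the solution is unique and non-degenerate, they show that $O(\log(1/\eps))$ atoms suffice, after a transient phase whose length is not explicit. Otherwise they prove convergence without a rate.

Instance-wise optimality, in the sense of \cite{FLN}, is known for the simpler task of certifying the maximum of \emph{one fixed} Lipschitz function. Bachoc, Cesari and Gerchinovitz \cite{BCG} express its cost by an integral, up to a logarithmic factor. In the LASSO, the function to be examined is $a\mapsto\ip{a}{\ts}$, which is itself unknown. Moreover, a gap $\eps$ only locates $\ts$ within $\sqrt{2\eps}$, whereas the atoms that matter are those within about $\eps$ of the threshold. The safe sphere is therefore too coarse a guide, and we will use the primal weights instead.

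\section{Joint Screening Without a Safe Region}

We first define the oracle with which we compete. We then describe the procedure, prove its optimality for continuous dictionaries, and finally count inner products.

\subsection{Hierarchies of regions and the oracle}

A \emph{hierarchy} is a rooted tree, possibly of infinite depth. Each node $v$ carries a set of atoms $\Ac_v$, a compact convex region $\Gc_v$ and a number $\rho_v\ge0$ such that
\begin{equation}\label{eq:hier}
\Ac_v\subset\Gc_v\subset\conv(\Ac)+\rho_v\mathbb B ,
\end{equation}
where $\mathbb B$ is the unit ball. The root carries $\Ac$. Nodes with $\rho_v=0$ are leaves. Any other node has a finite number $c_v\ge1$ of children, whose sets cover $\Ac_v$. To \emph{open} $v$ is to look at its children, and this costs $c_v$.

For a sphere centered at an atom, $\rho_v$ is the radius. Domes, ellipsoids and polytopes are also allowed. We assume that \eqref{eq:hier} is explicit: from $g\in\Gc_v$ one can form a convex combination of atoms within distance $\rho_v$ of $g$.

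For $\gamma>0$, we call a non-leaf node \emph{$\gamma$-critical for $\theta$} if
\begin{equation}\label{eq:critical}
\max_{g\in\Gc_v}\ip{g}{\theta}+\gamma\rho_v\|\theta\|\ge1 ,
\end{equation}
and we let $N_\gamma(\theta)$ be the sum of $c_v$ over these nodes. Condition \eqref{eq:critical} says that the enlarged region $\Gc_v+\gamma\rho_v\mathbb B$ fails test \eqref{eq:test} with $\mathcal R=\{\theta\}$. For a sphere, the enlargement multiplies the radius by $1+\gamma$.

Consider an oracle that is given the ideal safe region $\{\ts\}$ and screens the enlarged regions from the root down. When these regions are nested, it performs exactly $1+N_\gamma(\ts)$ tests.

\subsection{Competing with the oracle}\label{sec:procedure}

The procedure maintains a set $F$ of unopened nodes whose regions cover $\Ac$. At first, $F$ contains only the root. Every node has a \emph{credit}, initially zero. Given $\eps\ge0$, we repeat the following steps.
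\begin{itemize}
\item[1)] Solve the LASSO with dictionary $\bigcup_{v\in F}\Gc_v$. By convexity, the solution can be written with one weight $x_v\ge0$ and one point $g_v\in\Gc_v$ per region. Put
\[
\theta_F=y-\sum_{v\in F}x_vg_v,\qquad \sigma=\sum_{v\in F}x_v\rho_v .
\]
\item[2)] If $\sigma\|\theta_F\|+\sigma^2/2\le\eps$, stop. Return $\theta_F$ and the primal point obtained by replacing each $g_v$ with a convex combination of atoms within distance $\rho_v$.
\item[3)] Otherwise, let the credit of every $v\in F$ grow at speed $x_v\rho_v$, until some node $v\in F$ has credit $c_v$. Open this node and replace it in $F$ by its children.
\end{itemize}
The point $\theta_F$ is always feasible, and $D(\theta_F)=\frac12\|\theta_F\|^2+\sum_v x_v$. The primal point of step 2 has value at most $\frac12(\|\theta_F\|+\sigma)^2+\sum_v x_v$. The output is therefore an $\eps$-pair.

Refining a conservative model where it is active is classical in semi-infinite programming \cite{FS}. Opening \emph{every} region in use, as in the witness-set method \cite{BHKR}, may open up to $m$ regions for each useful one. Step 3 avoids this loss with a charging rule of the kind used in \cite{BE,CFG}. What makes it work here is the choice of the speeds $x_v\rho_v$.

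\begin{theorem}\label{th:oracle}
For every hierarchy and every feasible $\theta\ne0$, the following hold.
\begin{itemize}
\item[(a)] For every $\gamma>0$, the cost incurred until the procedure stops or reaches $D(\theta_F)>D(\theta)$ is at most $(1+1/\gamma)N_\gamma(\theta)$. In particular, if $\eps=0$ and $N_\gamma(\ts)$ is finite, the procedure solves \eqref{eq:primal} exactly at cost at most
\[
(1+1/\gamma)\,N_\gamma(\ts).
\]
\item[(b)] If $0<\eps\le\|\theta\|^2$ and $\Ps-D(\theta)\le\eps/8$, the total cost is at most $4N_1(\theta)$.
\end{itemize}
\end{theorem}

The procedure knows neither $\gamma$ nor $\theta$, so these bounds hold for all choices simultaneously. The factors do not depend on the dimension, the sparsity or the conditioning of the problem. The factor in (a) cannot be improved by more than one.

\begin{proposition}\label{prop:tight}
Consider a deterministic procedure that learns the atoms only by opening nodes and whose dual points are always feasible. It cannot reach the value $D(\theta)$ at cost at most $K\,N_\gamma(\theta)$, for all instances and all feasible $\theta$, with a constant $K<\lceil1/\gamma\rceil$. This is true even for spheres.
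\end{proposition}

Both statements are proved in Appendix~\ref{app:oracle}.

\subsection{Instance optimality for continuous dictionaries}

Let $\Ac=\{a(t):t\in\T^d\}$, where $\T^d=\R^d/\mathbb Z^d$, and let $s\in\{1,2\}$. We write $|a|_s\le\kappa$ if, for every unit vector $u$, the function $t\mapsto\ip{a(t)}{u}$ is $\kappa$-Lipschitz ($s=1$) or has a $\kappa$-Lipschitz gradient ($s=2$). These are the two kinds of bounds used in \cite{FGW}. The atoms need not be normalized.

We use the hierarchy of dyadic cubes. For a cube $v$ of side $h$, we set
\begin{equation}\label{eq:cubes}
\rho_v=\frac{\kappa}{s}\Big(\frac{\sqrt d\,h}{2}\Big)^{s},\qquad
\Gc_v=\conv\{a(p):p\text{ a vertex of }v\}+\rho_v\mathbb B .
\end{equation}
Step 1 is then a second-order cone program, and only values of $a$ are needed.

We compare the procedure with all \emph{safe methods}. Such a method knows $y$, $s$ and $\kappa$, and queries finitely many parameters adaptively. A query at $t$ returns the germ of $a$ at $t$, hence $a(t)$ and all the derivatives that exist there. For every dictionary with $|a|_s\le\kappa$, and every outcome of its random choices, the method must return a feasible $\theta$ with $D(\theta)\ge\Ps-\eps$. It need not use regions or produce a primal point. It may be designed for the very instance on which we measure its cost.

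For feasible $\theta\ne0$, define
\[
\ell_\theta(t)=\Big(\frac{1-\ip{a(t)}{\theta}}{\kappa\|\theta\|}\Big)^{1/s},
\qquad
I(\eps)=\inf_{\substack{\theta\text{ feasible}\\ D(\theta)\ge\Ps-\eps}}\ \int_{\T^d}\frac{dt}{\ell_\theta(t)^{d}} .
\]
Roughly, $\ell_\theta(t)$ is the side of the largest cube around $t$ that can be screened with $\theta$.

\begin{theorem}\label{th:instance}
Let $0<\eps\le\|\ts\|^2/8$.
\begin{itemize}
\item[(a)] If $|a|_s\le\kappa$, the procedure returns an $\eps$-pair after evaluating at most $1+8(144\sqrt d)^d\,I(\eps)$ atoms.
\item[(b)] If $|a|_s\le\kappa/4$, every safe method makes at least $\max\{1,(\sqrt d/240)^d\,I(\eps)\}$ queries on this instance.
\end{itemize}
Hence, whenever $|a|_s\le\kappa/4$, the procedure evaluates at most $C^d$ times as many atoms as the best safe method for that instance, where $C$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:instance}; we have not optimized the constants. The ratio does not depend on $m$, $y$, $\lambda$ or $\eps$, nor on the number, separation or uniqueness of the active atoms.

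The restriction on $\eps$ is mild. For unit-norm atoms and $\xs\ne0$, \eqref{eq:kkt} gives $\|\ts\|\ge1$, so every GAP radius up to $1/2$ is covered. As in \cite{BCG}, the lower bound uses some room between the true regularity of $a$ and the known bound $\kappa$.

\subsection{Counting inner products}

The previous results count regions and atoms, but not the work of step 1. We now give a variant with no subproblem in $\R^m$ to solve.

Let the atoms lie in the unit ball, and let $\Gc_v$ be the ball of radius $\rho_v\le4$ centered at an atom $z_v$. For every child $w$ of $v$, we assume
\begin{equation}\label{eq:nested}
\rho_w\le\rho_v/2,\qquad \|z_w-z_v\|\le\rho_v-\rho_w .
\end{equation}
Every such dictionary has a hierarchy of this kind.\footnote{Start with radius $4$ and keep $\Ac_v$ within $\rho_v/2$ of $z_v$. Split $\Ac_v$ with a $(\rho_v/4)$-net and halve the radius. Single atoms get radius zero.}

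\begin{theorem}\label{th:fast}
Let $\xs\ne0$ and $0<\eps\le1$. Let $R$ and $W$ satisfy
\[
\|\ts\|/2\le R\le\|\ts\|,\qquad W\ge2\|\xs\|_1+\|\ts\| .
\]
Truncate the tree to the root and the children of the nodes with $\rho_v>\eps/(RW)$. Let $M$ bound the number of nodes of the truncated tree, and let $N\ge1$ bound its oracle cost $N_3(\ts)$. Given $R,W,M,N$, a deterministic algorithm returns an $O(\eps)$-pair using
\[
O\Big(N\,\frac{W}{\sqrt\eps}\,\log^{3/2}\frac{2MW}{\eps}\Big)
\]
inner products and vector additions in $\R^m$. The implied constants are absolute.
\end{theorem}

The proof is in Appendix~\ref{app:fast}. On a dictionary of $n$ atoms, accelerated methods with entropy smoothing \cite{N05} need about $nW/\sqrt\eps$ inner products, up to logarithms. Theorem~\ref{th:fast} replaces $n$ by the oracle's number of tests, from the first iteration on.

The dual point returned is feasible even if $R$, $W$ or $N$ is wrong, and the gap can be computed. One may therefore try powers of two for these three numbers, under a doubling budget. This costs further logarithmic factors and keeps the method safe.

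\section{Some Explicit Rates}

We illustrate Theorem~\ref{th:instance}. With $\alpha=\eps/\Ps$, identity \eqref{eq:gapstar} gives $\Ps-D((1-\alpha)\ts)\le\alpha\Ps=\eps$. Hence
\[
I(\eps)\le\int_{\T^d}\Big(\frac{\kappa\|\ts\|}{1-\ip{a(t)}{\ts}+\eps/\Ps}\Big)^{d/s}dt .
\]
Take $s=2$, and suppose that $1-\ip{a(t)}{\ts}\ge\mu\dist(t,X)^q$ for a set $X$ of $k$ points.

The non-degenerate case is $q=2$. The procedure then evaluates
\[
O\Big(1+k\,\big(\kappa\|\ts\|/\mu\big)^{d/2}\log\big(2+\mu\Ps/\eps\big)\Big)
\]
atoms, with a constant depending only on $d$. This is the logarithmic rate of \cite{FGW}, without a transient phase. For degenerate contacts, $q>2$, we obtain $O(\eps^{-d(1/2-1/q)})$.

A logarithm is unavoidable as soon as $\xs\ne0$. Indeed, by \eqref{eq:gapstar}, every $\theta$ in the definition of $I(\eps)$ has $\ell_\theta=O(\eps^{1/s})$ at some active parameter. Since $\ell_\theta$ is Lipschitz (Lemma~\ref{lem:lip}), $I(\eps)=\Omega(\log(1/\eps))$ as $\eps\to0$.

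\section{Conclusions}

We showed that joint screening does not need a safe region as input. Solving the LASSO from scratch takes, up to a constant factor, as many regions as screening with the dual solution in hand and enlarged regions. For continuous dictionaries, this determines the number of atoms that a safe method needs on each instance.

Our analysis assumes exact arithmetic, and we report no experiments. Theorem~\ref{th:instance} concerns nonnegative weights, periodic parameters and $s\le2$. Its extension to signed weights, boundaries and higher smoothness remains open.

\appendix

\section{Proofs of Theorem~\ref{th:oracle} and Proposition~\ref{prop:tight}}\label{app:oracle}

\subsection{Theorem~\ref{th:oracle}}

Fix an iteration and let $r=\|\theta\|$. Split $\sigma=\sigma_c+\sigma_n$ between the nodes that are $\gamma$-critical for $\theta$ and the others.

By \eqref{eq:hier} and the feasibility of $\theta$, every node satisfies $\ip{g_v}{\theta}-1\le\rho_vr$. Every non-critical node, leaves included, satisfies $\ip{g_v}{\theta}-1\le-\gamma\rho_vr$. Conditions \eqref{eq:kkt} for the problem of step 1 give $\ip{g_v}{\theta_F}=1$ whenever $x_v>0$. Therefore
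\begin{align}
r(\sigma_c-\gamma\sigma_n)&\ge\sum_vx_v\big(\ip{g_v}{\theta}-1\big)=\ip{y-\theta_F}{\theta-\theta_F}\nonumber\\
&=D(\theta)-D(\theta_F)+\tfrac12\|\theta-\theta_F\|^2 .\label{eq:key}
\end{align}

In step 3, the total credit grows at speed $\sigma$, and the credit of the critical nodes at speed $\sigma_c$. No credit exceeds $c_v$, so the critical nodes receive at most $N_\gamma(\theta)$ in all. The cost is at most the total credit, opened nodes included. It thus suffices to bound $\sigma/\sigma_c$.

(a) As long as $D(\theta_F)\le D(\theta)$, \eqref{eq:key} gives $\sigma\le(1+1/\gamma)\sigma_c$, which is the claim. For $\theta=\ts$ this holds at every iteration. Each execution of step 3 costs at least one, so the procedure stops if $N_\gamma(\ts)$ is finite.

(b) Take $\gamma=1$. Since $D(\theta_F)\le\Ps$, \eqref{eq:key} gives
\begin{equation}\label{eq:keyb}
r(\sigma_c-\sigma_n)\ge-\eps/8+\tfrac12\|\theta-\theta_F\|^2 .
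\end{equation}
Suppose that $r\sigma<\eps/4$. Then $\|\theta-\theta_F\|^2\le3\eps/4\le r^2$ and $\sigma\le r/4$. Hence
\[
\sigma\|\theta_F\|+\sigma^2/2\le2r\sigma+r\sigma/8<\eps,
\]
and the procedure stops. Whenever step 3 is executed, we therefore have $r\sigma\ge\eps/4$. Then \eqref{eq:keyb} gives $\sigma_c-\sigma_n\ge-\sigma/2$, that is, $\sigma\le4\sigma_c$.\hfill$\square$

\subsection{Proposition~\ref{prop:tight}}

Let $m=\lceil1/\gamma\rceil$, and choose $\gamma'>\gamma$ with $\gamma'(m-1)<1$. Let $e_1,\dots,e_m$ be the standard basis and $u=m^{-1/2}\sum_ie_i$. The root has $m$ children, the balls of small radius $\rho$ centered at the $e_i$. Ball $i$ is either \emph{full}, with atoms $e_i$ and $e_i+\rho u$, or \emph{hollow}, with the single atom $e_i$. We repeat atoms so that each ball has $c$ leaves.

Let $\theta_0=ru$ with $r(m^{-1/2}+\rho)=1$, and let $y$ be a large positive multiple of $u$. If all balls are full, $\theta_0$ is the dual solution by \eqref{eq:kkt}. If only ball $j$ is hollow, consider
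\[
\theta=\theta_0+\rho r\Big(e_j-\gamma'\sum_{i\ne j}e_i\Big).
\]
We have $\ip{e_j}{\theta}=1$ and, for $i\ne j$,
\[
\ip{e_i}{\theta}+(1+\gamma)\rho\|\theta\|=1-(\gamma'-\gamma)\rho r+O(\rho^2)<1 .
\]
So $\theta$ is feasible and $N_\gamma(\theta)\le m+c$. Moreover $\ip{u}{\theta-\theta_0}>0$, so $D(\theta)>D(\theta_0)$ when $y$ is large.

Until it has opened a hollow ball, a procedure cannot output a point better than $\theta_0$, because all balls might be full. Declare the first $m-1$ balls that it opens full, and the last one hollow. Reaching $D(\theta)$ then costs $m+mc$. The ratio $(m+mc)/(m+c)$ tends to $m$ as $c$ grows.\hfill$\square$

\section{Proof of Theorem~\ref{th:instance}}\label{app:instance}

By \eqref{eq:gapstar}, every $\theta$ in the definition of $I(\eps)$ satisfies
\begin{equation}\label{eq:close}
\|\theta-\ts\|\le\sqrt{2\eps}\le\|\ts\|/2 .
\end{equation}

\subsection{Upper bound}

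We first check that \eqref{eq:cubes} satisfies \eqref{eq:hier}. For $t$ in a cube of side $h$, the multilinear interpolation weights $w_p$ of the vertices satisfy
\[
\sum_pw_pp=t,\qquad \sum_pw_p\|p-t\|^2\le dh^2/4 .
\]
The Lipschitz bound ($s=1$) or Taylor's formula at $t$ ($s=2$) then gives $\|a(t)-\sum_pw_pa(p)\|\le\rho_v$.

Next we count the cubes that are $1$-critical for a feasible $\theta'\ne0$. Such a cube has a vertex $p$ with $1-\ip{a(p)}{\theta'}\le2\rho_v\|\theta'\|$, hence $\ell_{\theta'}(p)\le\sqrt d\,h$. By Lemma~\ref{lem:lip}, $\ell_{\theta'}\le2\sqrt d\,h$ on the whole cube. Summing over the dyadic values of $h$, the number of critical cubes is at most
\begin{equation}\label{eq:count}
\int_{\T^d}\ \sum_{h\,\ge\,\ell_{\theta'}(t)/(2\sqrt d)}h^{-d}\,dt\ \le\ 2(2\sqrt d)^d\int_{\T^d}\ell_{\theta'}^{-d}.
\end{equation}

Now take any $\theta$ in the definition of $I(\eps)$, and let $\theta'=\ts+(\theta-\ts)/8$. This point is feasible, and $\Ps-D(\theta')\le\eps/8$ by concavity. By \eqref{eq:close}, $\|\theta'\|^2\ge\eps$ and $\|\theta'\|\le3\|\theta\|$. Also
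\[
1-\ip{a(t)}{\theta'}\ge\big(1-\ip{a(t)}{\theta}\big)/8,
\]
so $\ell_{\theta'}\ge\ell_\theta/24$.

All nodes have the same cost. By Theorem~\ref{th:oracle}(b), the number of openings is therefore at most four times \eqref{eq:count}. The root needs one atom, and each opening at most $3^d$. The total is at most $1+8(144\sqrt d)^d\int\ell_\theta^{-d}$. Taking the infimum over $\theta$ proves (a).

\subsection{Lower bound}

Fix a run of a safe method on $a$. Let $S$ be the set of queried parameters and $\bar\theta$ the output. If $S$ were empty, $\bar\theta$ would be feasible for every constant dictionary, hence zero. This contradicts \eqref{eq:close}, so $|S|\ge1$. Let $\delta(t)=\dist(t,S)$.

\emph{Step 1: a dictionary that the method cannot tell from $a$.} For $\eta>0$, apply Lemma~\ref{lem:bump} to the closed $\eta$-neighborhood of $S$. We obtain a function $\varphi$ that vanishes near $S$, with
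\[
|\varphi|_s\le3\kappa/4,\qquad \varphi\ge\kappa\big(0.4(\delta-\eta)_+\big)^s .
\]
Let $\theta_\eta$ maximize $D$ over the closed convex set
\[
\mathcal K=\{\theta:\ \ip{a(t)}{\theta}+\varphi(t)\|\theta\|\le1\ \text{ for all }t\}.
\]
The origin is interior to $\mathcal K$ and $y\ne0$, so $\theta_\eta\ne0$. Put $u=\theta_\eta/\|\theta_\eta\|$ and $b=a+\varphi u$. Then $|b|_s\le\kappa$, and $b$ coincides with $a$ near $S$. With the same random choices, the method also returns $\bar\theta$ on $b$. Hence $\bar\theta$ is feasible for $b$.

\emph{Step 2: $D(\theta_\eta)\ge D(\bar\theta)$.} Suppose not. For a small $\zeta>0$, the point $\theta'=(1-\zeta)\bar\theta$ satisfies $D(\theta')>D(\theta_\eta)$ and $\ip{b(t)}{\theta'}\le1-\zeta$ for all $t$. Let $\theta^\alpha=\theta_\eta+\alpha(\theta'-\theta_\eta)$. Since $\|\theta^\alpha\|=\ip{u}{\theta^\alpha}+O(\alpha^2)$ and $\ip{b(t)}{\theta_\eta}\le1$, we have, uniformly in $t$,
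\[
\ip{a(t)}{\theta^\alpha}+\varphi(t)\|\theta^\alpha\|=\ip{b(t)}{\theta^\alpha}+O(\alpha^2)\le1-\alpha\zeta+O(\alpha^2).
\]
Thus $\theta^\alpha\in\mathcal K$ for small $\alpha>0$. But $D(\theta^\alpha)>D(\theta_\eta)$ by concavity, a contradiction.

Each $\theta_\eta$ is therefore feasible for $a$, with $D(\theta_\eta)\ge\Ps-\eps$. By \eqref{eq:close}, there is a nonzero limit point $\theta$ as $\eta\to0$. It is admissible in the definition of $I(\eps)$, and
\begin{equation}\label{eq:ldelta}
\ell_\theta(t)\ge0.4\,\delta(t)\quad\text{for all }t .
\end{equation}

\emph{Step 3: each query accounts for a bounded part of the integral.} Write $\ell=\ell_\theta$, and let $t$ lie in the Voronoi cell of $p\in S$. By Lemma~\ref{lem:lip} and \eqref{eq:ldelta},
\[
|\ell(t)-\ell(p)|\le0.36\,\delta(t)\le0.9\,\ell(t).
\]
Hence $\ell(p)/1.9\le\ell(t)\le10\,\ell(p)$ and $\delta(t)\le25\,\ell(p)$. In particular, $\ell(p)>0$. The integral of $\ell^{-d}$ over the cell is thus at most $48^dV_d$, where $V_d\le(5/\sqrt d)^d$ is the volume of the unit ball. Summing over the cells gives $I(\eps)\le(240/\sqrt d)^d|S|$, which proves (b).\hfill$\square$

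\section{Proof of Theorem~\ref{th:fast}}\label{app:fast}

We build a smooth convex function whose value at a point bounds the cost of computing its gradient there. We then minimize it without leaving a low sublevel set. Since $\xs\ne0$, we have $\|\ts\|\ge1$. Hence $R\ge1/2$ and $W\ge\max\{1,R,\|y\|\}$.

\subsection{A smoothed dual function}

Let $\psi(\theta)=\sqrt{R^2+\|\theta\|^2}$. Define the \emph{score} of node $v$ as the convex function
\[
f_v(\theta)=\ip{z_v}{\theta}+2\rho_v\psi(\theta)-1 .
\]
It bounds $\ip{a}{\theta}-1$ for all $a\in\Ac_v$. By \eqref{eq:nested}, a child $w$ of $v$ satisfies
\begin{equation}\label{eq:heap}
f_w\le f_v-(\rho_v-\rho_w)\psi\le f_v-R\rho_v/2 .
\end{equation}

Fix an accuracy $\eta\ge\eps$. Call $v$ \emph{inner} if $\rho_v>\eta/(RW)$. Keep only the root and the children of inner nodes, and call \emph{terminal} the kept nodes that are not inner. At most $M$ nodes are kept, and the sets of the terminal nodes cover $\Ac$. Let $X_\eta$ be the set of weights $x\ge0$ on the kept nodes such that
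\[
\sum_vx_v\le W,\qquad x_v\le u_v:=\frac{\eta\,c_v}{NR\rho_v}\quad\text{for inner }v .
\]
For terminal nodes, we put $u_v=\infty$. Following the smoothing technique of \cite{N05}, let
\[
\Lambda=\log(1+M),\qquad \tau=\frac{\eta}{4W\Lambda},\qquad \omega(\xi)=\int_0^\xi\log\Big(1+\frac{M\zeta}{W}\Big)d\zeta,
\]
and define
\begin{align*}
\Phi_\eta(\theta)&=\max_{x\in X_\eta}\sum_v\big(x_vf_v(\theta)-\tau\omega(x_v)\big)\ \ge0,\\
H_\eta(\theta)&=\Ps-D(\theta)+\Phi_\eta(\theta).
\end{align*}
The constant $\Ps$ plays no role in the algorithm. Let $\Phi^0_\eta$ be the same maximum with $\tau=0$. Since $0\le\omega(\xi)\le\Lambda\xi$ on $[0,W]$,
\begin{equation}\label{eq:sandwich}
\Phi^0_\eta-\eta/4\le\Phi_\eta\le\Phi^0_\eta .
\end{equation}

\emph{Smoothness.} We have $\omega''(\xi)=1/(\xi+W/M)$. By the Cauchy--Schwarz inequality, $\sum_v\omega(x_v)$ is $1/(2W)$-strongly convex on $X_\eta$ for the $\ell_1$ norm. The scores are $9$-Lipschitz and have $16$-Lipschitz gradients. The maximizer $x(\theta)$ is therefore $(18W/\tau)$-Lipschitz into $\ell_1$, and
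\[
\nabla\Phi_\eta(\theta)=\sum_vx_v(\theta)\nabla f_v(\theta).
\]
So $H_\eta$ is $1$-strongly convex and has an $L$-Lipschitz gradient. The same $L=O(W^2\Lambda/\eps)$ serves for all $\eta\ge\eps$.

\emph{Value at $\ts$.} Every node satisfies $f_v(\ts)\le2\sqrt2\,\rho_v\|\ts\|\le6R\rho_v$. An inner node that is not $3$-critical for $\ts$ satisfies $f_v(\ts)\le(2\sqrt2-4)\rho_v\|\ts\|\le-R\rho_v$. For $x\in X_\eta$, the sum of $R\rho_vx_v$ is at most $\eta$ over the critical inner nodes, and at most $\eta$ over the terminal nodes. Hence
\begin{equation}\label{eq:atstar}
\sum_vx_vf_v(\ts)\le14\eta-R\sum_vx_v\rho_v .
\end{equation}
In particular, $\min H_\eta\le H_\eta(\ts)\le14\eta$.

\emph{A lower bound.} Let $\beta(\theta)=(\Phi_\eta(\theta)+\eta/4)/W$. Putting weight $W$ on a single terminal node and using \eqref{eq:sandwich}, we find
\begin{equation}\label{eq:viol}
\ip{a}{\theta}\le1+\beta(\theta)\quad\text{for all }a\in\Ac .
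\end{equation}
This holds for any positive $R$, $W$ and $N$. With \eqref{eq:gapstar} and $\|\xs\|_1\le W/2$, it gives
\begin{equation}\label{eq:lower}
H_\eta(\theta)\ge\tfrac12\|\theta-\ts\|^2+\tfrac12\Phi_\eta(\theta)-\eta/8 .
\end{equation}

\subsection{Cost of one gradient}

Fix $\theta$. For $\nu\ge0$, the maximizer of $\xi(f_v-\nu)-\tau\omega(\xi)$ over $0\le\xi\le u_v$ is
\[
\xi_v(\nu)=\min\Big\{u_v,\ \frac WM\big(e^{(f_v-\nu)/\tau}-1\big)_+\Big\}.
\]
By Lagrange duality, $x_v(\theta)=\xi_v(\nu^\star)$, where $\nu^\star$ is the least $\nu\ge0$ with $\sum_v\xi_v(\nu)\le W$.

Give each inner node the key $k_v=f_v-R\rho_v/2$. By \eqref{eq:heap}, it bounds the scores of all the nodes strictly below $v$. We search the tree from the root. Let $\nu$ be the threshold computed from the nodes seen so far. As long as some seen, unopened inner node has a key larger than $\nu$, we open the one with the largest key. When the search ends, all unseen nodes have $\xi_w(\nu)=0$. So $\nu=\nu^\star$, and $x(\theta)$ is known.

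Consider a node $v$ at the time it is opened. All unseen nodes have scores at most $k_v$, and the seen nodes have total weight at most $W$ at threshold $k_v$. Hence $\nu^\star\le k_v$, and
\[
f_v-\nu^\star\ge R\rho_v/2>2\tau\Lambda .
\]
The second term in the definition of $\xi_v(\nu^\star)$ then exceeds $W$, so $x_v(\theta)=u_v$. The contribution of $v$ to $\Phi_\eta(\theta)$ is thus at least
\[
u_v\big(R\rho_v/2-\tau\Lambda\big)\ge\frac{u_vR\rho_v}{4}=\frac{\eta\,c_v}{4N}.
\]
Every other node contributes at least $\nu^\star x_v(\theta)\ge0$. The number of scores computed is therefore at most $1+4N\Phi_\eta(\theta)/\eta$. By \eqref{eq:lower}, \emph{at any point where $H_\eta=O(\eta)$, the value $\Phi_\eta$ and the gradient $\nabla H_\eta$ cost $O(N)$ vector operations.}

\subsection{The algorithm}

Start from $\theta=0$, with the least $\eta\ge W^2$ of the form $2^j\eps$, $j\ge0$. We have $H_\eta(0)\le W^2/2+8RW\le9\eta$.

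Each stage starts at a point with $H_\eta\le31\eta$. Recall that $-\eta/8\le\min H_\eta\le14\eta$. By Lemma~\ref{lem:acc}, $O(\sqrt L)$ accelerated steps reach $H_\eta\le15\eta$. They only evaluate gradients at points where $H_\eta=O(\eta)$, so each step costs $O(N)$.

If $\eta>\eps$, we then halve $\eta$. We have $\Phi^0_{\eta/2}\le\Phi^0_\eta$. Indeed, the bounds $u_v$ decrease, and by \eqref{eq:heap} the weight of a newly kept node can be moved, without loss, to its ancestor that was terminal. By \eqref{eq:sandwich}, the current point satisfies
\[
H_{\eta/2}\le H_\eta+\eta/4\le31(\eta/2),
\]
as required. There are $O(\log(2W/\eps))$ stages.

In the last stage, $\eta=\eps$, we perform $O(\sqrt L\log(2L))$ steps. Since $\|\nabla H_\eps\|^2\le2L(H_\eps-\min H_\eps)$, we reach a point $\theta$ with
\[
H_\eps(\theta)\le15\eps,\qquad \|\nabla H_\eps(\theta)\|^2\le\eps .
\]
The total cost is as announced. We return the weights $x=x(\theta)$, placed on the atoms $z_v$, and the point $\hat\theta=\theta/(1+\beta(\theta))$. The latter is feasible by \eqref{eq:viol}.

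\subsection{The final gap}

By \eqref{eq:lower}, $\|\theta-\ts\|=O(\sqrt\eps)$ and $\beta(\theta)=O(\eps/W)$. In particular, $\psi(\theta)=O(R)$.

Let $\sigma=\sum_vx_v\rho_v$. With $x$ held fixed, the function $\Ps-D+\sum_vx_vf_v$ is $1$-strongly convex. At $\theta$, its value is at least $H_\eps(\theta)\ge-\eps/8$, and its gradient is $\nabla H_\eps(\theta)$. Its value at $\ts$ is therefore at least $-\eps$. By \eqref{eq:atstar}, $R\sigma\le15\eps$.

We have
\[
\nabla H_\eps(\theta)=\theta-y+\sum_vx_vz_v+\frac{2\sigma\theta}{\psi(\theta)},
\]
and $f_v(\theta)>0$ whenever $x_v>0$. Hence \eqref{eq:gap} gives
\[
P(x)-D(\theta)\le\tfrac12\big(\sqrt\eps+2\sigma\big)^2+2\sigma\psi(\theta)=O(\eps).
\]
Finally, write $\hat\theta=(1-\alpha)\theta$ with $0\le\alpha=O(\eps/W)$. By \eqref{eq:kkt},
\[
\ip{y-\theta}{\theta}=\|\xs\|_1+\ip{y-\theta-\ts}{\theta-\ts}=O(W).
\]
Therefore $D(\theta)-D(\hat\theta)=\alpha\ip{y-\theta}{\theta}+\alpha^2\|\theta\|^2/2=O(\eps)$, and $(x,\hat\theta)$ is an $O(\eps)$-pair.\hfill$\square$

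\section{Technical Lemmas}

Functions on $\T^d$ are viewed as periodic functions on $\R^d$.

\begin{lemma}\label{lem:lip}
Let $\theta\ne0$ be feasible. Then $\ell_\theta$ is $1$-Lipschitz if $|a|_s\le\kappa$, and $0.36$-Lipschitz if $|a|_s\le\kappa/4$.
\end{lemma}

\textit{Proof}: The case $s=1$ is immediate. Let $s=2$ and $|a|_2\le\kappa'$, with $\kappa'>0$. The function $\Delta(t)=1-\ip{a(t)}{\theta}$ is nonnegative, and its gradient is $K$-Lipschitz with $K=\kappa'\|\theta\|$. Evaluating $\Delta$ at $t-\nabla\Delta(t)/K$ gives $\|\nabla\Delta\|^2\le2K\Delta$. So $\sqrt{\Delta+\zeta}$ is $\sqrt{K/2}$-Lipschitz for every $\zeta>0$. Letting $\zeta\to0$, we find that $\ell_\theta$ is $\sqrt{\kappa'/(2\kappa)}$-Lipschitz.\hfill$\square$

\begin{lemma}\label{lem:bump}
Let $Z\subset\T^d$ be closed and nonempty, and let $\delta=\dist(\cdot,Z)$. There is a real function $\varphi$ that vanishes on $Z$ and satisfies $|\varphi|_s\le3\kappa/4$ and $\varphi\ge\kappa(0.4\,\delta)^s$.
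\end{lemma}

\textit{Proof}: For $s=1$, take $\varphi=3\kappa\delta/4$. For $s=2$, we use the regularization of Lasry and Lions \cite{LL}:
\[
\varphi_0(t)=\sup_{p\in\R^d}\big(\delta(p)^2-2\|t-p\|^2\big).
\]
Since $\delta$ is $1$-Lipschitz, $\delta^2\le\varphi_0\le2\delta^2$. The function $\varphi_0(t)+2\|t\|^2$ is a supremum of affine functions, hence convex. On the other hand,
\[
\varphi_0(t)-2\|t\|^2=\sup_p\big(\delta(p)^2-\|p\|^2-\|p-2t\|^2\big).
\]
Here $\delta(p)^2-\|p\|^2$ is an infimum of affine functions. The bracket is thus jointly concave in $(p,t)$, and its supremum over $p$ is concave in $t$. These two properties imply that $\varphi_0$ has a $4$-Lipschitz gradient. Take $\varphi=3\kappa\varphi_0/16$.\hfill$\square$

\begin{lemma}\label{lem:acc}
Let $H$ be $1$-strongly convex, with an $L$-Lipschitz gradient and minimum $H^\star$. Starting from $q_0=p_0$, let
\[
p_{k+1}=q_k-\frac{\nabla H(q_k)}{L},\qquad q_{k+1}=p_{k+1}+\frac{\sqrt L-1}{\sqrt L+1}\,(p_{k+1}-p_k).
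\]
With $E=H(p_0)-H^\star$, we have, for all $k$,
\[
H(p_k)-H^\star\le2\big(1-L^{-1/2}\big)^kE,\qquad H(q_k)-H^\star\le2E .
\]
\end{lemma}

\textit{Proof}: The first bound is Nesterov's \cite[Section 2.2]{N04}. For the second, we use the basic inequality for a gradient step \cite[Lemma 2.3]{BT}:
\[
H(p_{k+1})+\tfrac L2\|p_{k+1}-p_k\|^2\le H(p_k)+\tfrac L2\|q_k-p_k\|^2 .
\]
Since $\|q_{k+1}-p_{k+1}\|\le\|p_{k+1}-p_k\|$, induction gives
\[
H(p_k)-H^\star+\tfrac L2\|q_k-p_k\|^2\le E .
\]
Smoothness and the bound $\|\nabla H(p_k)\|^2\le2L(H(p_k)-H^\star)$ then yield
\[
H(q_k)-H^\star\le2\big(H(p_k)-H^\star\big)+L\|q_k-p_k\|^2\le2E .
\]
\hfill$\square$

\end{document}
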